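\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\mI}{\bm{I}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}

\title{$N$ Gaussians for $N$ Steps: GMFlow Expressiveness\\ via Forward Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expressiveness theorem of $\pi$-Flow says that a Gaussian mixture with $N\cdot C$ components can approximate any $N$-step flow trajectory in $\R^C$. Its published proof uses a separating hyperplane, Carath\'eodory's theorem, the Richter--Tchakaloff theorem and a small-variance limit. We replace this chain by an explicit recursion, whose error is bounded by a geometric series. The recursion needs only $N$ components and works for every prescribed variance. One further paragraph, using Brouwer's fixed point theorem, makes the match exact. The count $N$ is optimal when $C\ge N$.
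\end{abstract}

\section{Introduction}

Flow matching models~\citep{lipman,liu} generate samples by integrating an ODE, and pay for one network evaluation at each step. The $\pi$-Flow method of \citet{piflow} lowers this cost by having one evaluation output a \emph{policy}, a closed-form velocity field that serves for many steps. Its main policy is the velocity field of a Gaussian mixture (GM), taken from GMFlow~\citep{gmflow}.

Such a policy must be able to follow the trajectory of a teacher model. Theorem~1 of \citet{piflow} gives this guarantee: $N\cdot C$ components approximate arbitrary velocities at $N$ states in $\R^C$ with distinct times. The proof treats the mixture as an unknown measure subject to $N\cdot C$ scalar constraints. It shows by contradiction that a solution exists, and then reduces its support.

We instead give each time its own component and solve for the means. With suitable weights, the resulting $N$ vector equations are triangular up to a small error, so they can be solved one after another.

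This note makes two contributions:
\begin{itemize}
\item We give a constructive proof of the expressiveness theorem that uses only Gaussian conditioning and a geometric series. It lowers the number of components from $N\cdot C$ to $N$.
\item We show that $N$ components even match the velocities exactly, and that fewer cannot suffice when $C\ge N$.
\end{itemize}

\section{Preliminaries}

We keep the notation of \citet{piflow}. Let $\vx_0\sim p$ and $\bm\epsilon\sim\mathcal N(\bm0,\mI)$ be independent vectors in $\R^C$. For $t\in(0,1]$, put $\alpha_t=1-t$ and $\vx_t=\alpha_t\vx_0+t\bm\epsilon$. The probability flow ODE of $p$ has velocity
\begin{equation}
\vv_p(\vx,t)=\frac{\vx-\E[\vx_0\mid\vx_t=\vx]}{t},
\label{eq:ode}
\end{equation}
where the conditional law is given by Bayes' rule. A GM with $K$ components and variance $s^2$ is a probability measure
\begin{equation}
p\propto\sum_{k=1}^K A_k\,\mathcal N(\vmu_k,s^2\mI),\qquad A_k>0,\quad \vmu_k\in\R^C.
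\label{eq:gm}
\end{equation}
We leave the weights unnormalized. We also allow $s=0$, in which case the components are point masses. All norms are Euclidean.

\section{Expressiveness of the GMFlow Policy}

Fix distinct times $t_1,\dots,t_N\in(0,1]$, arbitrary states $\vx_{t_n}\in\R^C$ and arbitrary target velocities $\dot\vx_{t_n}\in\R^C$.

\subsection{Approximate Matching}

The following theorem is proved in \S~\ref{sec:proof}. Its case $K=N\cdot C$, with any $s>0$, is Theorem~1 of \citet{piflow}.

\begin{theorem}[$N$ components approximate any $N$-step trajectory]
\label{thm:approx}
For every $K\ge N$, $s\ge0$ and $\varepsilon>0$, some GM $p$ with $K$ components and variance $s^2$ satisfies
\[
\|\vv_p(\vx_{t_n},t_n)-\dot\vx_{t_n}\|<\varepsilon\qquad\text{for } n=1,\dots,N.
\]
\end{theorem}

\paragraph{Intuition.} A noisier observation has a wider likelihood. A component placed far away can therefore set the velocity at one time while being almost invisible at all smaller times. We go through the times in increasing order and add one such component for each.

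For example, take $C=1$ and $s=0$, and ask for velocity $0$ at $(x,t)=(0,\frac12)$ and velocity $-1$ at $(0,1)$. A unit mass at $0$ meets the first requirement. Adding mass $\delta$ at $1+1/\delta$ moves the mean of $p$ to $1$, which meets the second. The effect of this new mass on the first velocity vanishes as $\delta\to0$.

\subsection{Exact Matching}

In \S~\ref{sec:exact}, we remove the error altogether. This step is not used in the proof of Theorem~\ref{thm:approx}.

\begin{theorem}[$N$ components match any $N$-step trajectory exactly]
\label{thm:exact}
For every $K\ge N$ and $s\ge0$, some GM $p$ with $K$ components and variance $s^2$ satisfies $\vv_p(\vx_{t_n},t_n)=\dot\vx_{t_n}$ for $n=1,\dots,N$.
\end{theorem}

\paragraph{Small-variance form.} \citet{piflow} reach arbitrary accuracy by fixing the weights and means and letting $s\to0$. This form of their theorem also follows: take the weights and means from Theorem~\ref{thm:exact} at $s=0$, and note that the error in Eq.~(\ref{eq:moment}) is continuous in $s\ge0$.

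\paragraph{Optimality.} When $C\ge N$, both theorems fail for every $K<N$, even if the variance may be chosen freely (\S~\ref{sec:lower}).

\section{Related Work}

The closest work is Appendix~E of \citet{piflow}, which is the only earlier proof we know. It reduces the problem to one dimension, places the origin in a convex hull by a separation argument, and applies Carath\'eodory's theorem. It then forms a product measure, compresses it by the Richter--Tchakaloff theorem, and widens the atoms into narrow Gaussians. We borrow one observation from its Lemma~1: Gaussian likelihoods at distinct times have strictly ordered tails. There it rules out a separating hyperplane. Here it bounds the error of an explicit mixture, and none of the steps just listed is needed.

Our argument also settles a detail in that proof. The Richter--Tchakaloff theorem is applied there to functions that all integrate to zero, so it does not exclude the zero measure. Adjoining the constant function forces total mass one, but raises the bound to $N\cdot C+1$. Theorem~\ref{thm:exact} confirms that the stated count $N\cdot C$ is valid.

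For a different policy, ArcFlow~\citep{arcflow} already matches $N$ velocities exactly with $N$ modes, and \citet{trd} give a corresponding rank statement. That policy is a sum of exponentials in $t$, so fixing the rates leaves a linear system. Those results do not cover the GM policy, whose posterior weights depend on the unknown means.

\section{Conclusion}

Ordering the times by noise level makes the GM matching problem nearly triangular. Forward substitution then proves the expressiveness theorem of $\pi$-Flow with one component per step. Like the original theorem, this concerns representation only: the constructed means may be very large, and we make no claim about training. We leave open the smallest sufficient number of components when $N>C$.

\appendix

\section{Proof of Theorem~\ref{thm:approx}}
\label{sec:proof}

We write the velocity error as a weighted average, and then choose the weights and means to make it small. Splitting a component into identical copies does not change $p$, so we may take $K=N$. Relabel the times so that $t_1<\dots<t_N$.

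\subsection{Moment Equation}

Put $\tau_t=t^2+\alpha_t^2s^2$. Given that $\vx_0$ is drawn from component $k$ of Eq.~(\ref{eq:gm}), the pair $(\vx_0,\vx_t)$ is jointly Gaussian, with
\begin{equation}
\vx_t\mid k\ \sim\ \mathcal N(\alpha_t\vmu_k,\tau_t\mI),\qquad
\E[\vx_0\mid\vx_t,k]=\frac{t^2\vmu_k+\alpha_ts^2\vx_t}{\tau_t}.
\label{eq:cond}
\end{equation}
Define the likelihood $\ell_n$, and the mean $\vy_n$ at which a single component would have velocity $\dot\vx_{t_n}$, by
\[
\ell_n(\vz)=\exp\Bigl(-\frac{\|\vx_{t_n}-\alpha_{t_n}\vz\|^2}{2\tau_{t_n}}\Bigr),\qquad
\frac{t_n^2\vy_n+\alpha_{t_n}s^2\vx_{t_n}}{\tau_{t_n}}=\vx_{t_n}-t_n\dot\vx_{t_n}.
\]
At the state $(\vx_{t_n},t_n)$, component $k$ has posterior probability proportional to $A_k\ell_n(\vmu_k)$. Eqs.~(\ref{eq:ode}) and~(\ref{eq:cond}) therefore give
\begin{equation}
\dot\vx_{t_n}-\vv_p(\vx_{t_n},t_n)
=\frac{t_n}{\tau_{t_n}}\cdot\frac{\sum_kA_k\ell_n(\vmu_k)(\vmu_k-\vy_n)}{\sum_kA_k\ell_n(\vmu_k)}.
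\label{eq:moment}
\end{equation}

\subsection{$N$ Components Suffice}

Consider the continuous functions
\[
\vf_{nk}(\vz)=\frac{\ell_n(\vz)}{\ell_k(\vz)}\,(\vz-\vy_n).
\]
The ratio $\alpha_t^2/\tau_t$ strictly decreases on $(0,1]$, since it equals $\bigl(s^2+t^2/(1-t)^2\bigr)^{-1}$ for $t<1$ and vanishes at $t=1$. For $k>n$, it follows that $\ell_n(\vz)/\ell_k(\vz)=\exp(-a\|\vz\|^2+\langle\bm b,\vz\rangle+c)$ with $a>0$, so $\vf_{nk}$ is bounded. Fix $M>0$ such that
\begin{equation}
\|\vf_{nk}(\vz)\|\le M\qquad\text{for all }\vz\in\R^C\text{ and all }k>n.
\label{eq:bounded}
\end{equation}

\paragraph{Weights.} For $\delta>0$ and any means, take $A_k=\delta^k/\ell_k(\vmu_k)$. The sum in the numerator of Eq.~(\ref{eq:moment}) becomes $\sum_k\delta^k\vf_{nk}(\vmu_k)$. The sum in the denominator is at least its $n$-th term, $\delta^n$. Since $\tau_{t_n}\ge t_n^2$ and $\vf_{nn}(\vz)=\vz-\vy_n$, we obtain
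\begin{equation}
\|\dot\vx_{t_n}-\vv_p(\vx_{t_n},t_n)\|
\le\frac1{t_n}\Bigl\|\vmu_n-\vy_n+\sum_{k\ne n}\delta^{k-n}\vf_{nk}(\vmu_k)\Bigr\|.
\label{eq:error}
\end{equation}

\paragraph{Means.} Let $0<\delta<1$. For $n=1,\dots,N$ in turn, set
\[
\vmu_n=\vy_n-\sum_{k<n}\delta^{k-n}\vf_{nk}(\vmu_k).
\]
Only the terms with $k>n$ remain in Eq.~(\ref{eq:error}), so Eq.~(\ref{eq:bounded}) gives
\[
\|\dot\vx_{t_n}-\vv_p(\vx_{t_n},t_n)\|\le\frac M{t_n}\sum_{k>n}\delta^{k-n}\le\frac{M}{t_1}\cdot\frac{\delta}{1-\delta}.
\]
As $M$ does not depend on $\delta$, this is less than $\varepsilon$ for small $\delta$. \qed

\section{Proof of Theorem~\ref{thm:exact}}
\label{sec:exact}

We use Brouwer's theorem~\citep{brouwer}: every continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point.

Keep the setting of \S~\ref{sec:proof}, and take the weights with $\delta=1$. By Eq.~(\ref{eq:error}), it suffices to find a fixed point of the continuous map $T=(T_1,\dots,T_N)$ given by
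\[
T_n(\vmu_1,\dots,\vmu_N)=\vy_n-\sum_{k\ne n}\vf_{nk}(\vmu_k).
\]
For $n=1,\dots,N$ in turn, define
\[
R_n=\|\vy_n\|+NM+\sum_{k<n}\ \max_{\|\vz\|\le R_k}\|\vf_{nk}(\vz)\|.
\]
If $\|\vmu_k\|\le R_k$ for all $k$, then $\|T_n(\vmu_1,\dots,\vmu_N)\|\le R_n$ for all $n$, because the terms with $k>n$ contribute at most $NM$ by Eq.~(\ref{eq:bounded}). Thus $T$ maps a product of closed balls to itself and has a fixed point. \qed

\section{$N$ Components Are Necessary When $C\ge N$}
\label{sec:lower}

Take $\vx_{t_n}=\bm0$ and $\dot\vx_{t_n}=\bm e_n$, the $n$-th standard basis vector. Let $p$ be a GM with $K<N$ components and any variance. Some unit vector $\bm w\in\operatorname{span}\{\bm e_1,\dots,\bm e_N\}$ is orthogonal to all $K$ means. By Eqs.~(\ref{eq:ode}) and~(\ref{eq:cond}), each $\vv_p(\bm0,t_n)$ lies in the span of the means, so it is orthogonal to $\bm w$. Hence
\[
\max_n\|\vv_p(\bm0,t_n)-\bm e_n\|\ \ge\ \max_n|\langle\bm w,\bm e_n\rangle|\ \ge\ N^{-1/2},
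\]
and the error cannot be made arbitrarily small. \qed

\end{document}
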